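# The $\epsilon^{-2}$ iteration bound for preconditioned tensor completion with exact line minimization is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Gao, Guan and Glineur proved that their Riemannian preconditioned gradient descent reaches an $\epsilon$-stationary point of regularized polyadic tensor completion in $O(\epsilon^{-2})$ iterations. We show that this bound is attained under exact line minimization. For any fixed positive regularization and metric parameters, we construct third-order instances of dimension $O(\log(1/\epsilon))$, with bounded data, bounded iterates and a designed sampling set, on which the method takes $\Theta(\epsilon^{-2})$ iterations. With rank parameter one, this holds on a ball of initial points whose radius is inverse polynomial in the dimension. It also holds, from a specified initial point, for noiseless samples of a tensor of known rank three. The rank-one instances yield lower bounds for alternating least squares and cubically regularized Newton steps as well. We also show that logarithmic size is necessary when the other parameters of the bound are subpolynomial in $1/\epsilon$.

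## 1. Introduction

In tensor completion, a multidimensional array is estimated from some of its entries. A common approach fits a polyadic decomposition to these entries and penalizes the squared norms of the factor matrices. For this model, Dong, Gao, Guan and Glineur [7] introduced a preconditioned metric and a Riemannian gradient descent (RGD) algorithm. They proved that RGD finds a point with gradient norm at most $\epsilon$ within $O(\epsilon^{-2})$ iterations [7, Proposition 4.3].

Their argument uses only smoothness and coercivity, so one may expect a better exponent from the polynomial structure of the objective. For each fixed instance, the count is indeed $O(\epsilon^{-1})$; see Proposition 4.6. We show that the exponent $2$ is nevertheless attained by very small instances.

**Related work.** Cartis, Gould and Toint showed that steepest descent can need essentially $\epsilon^{-2}$ iterations, with inexact [4] or exact [5] line searches. Carmon et al. [3] proved oracle lower bounds of order $\epsilon^{-(k+1)/k}$ for methods using $k$ derivatives, and a recent preprint [17] treats gradient methods in fixed dimension. These results use functions designed freely within a smoothness class, and they do not apply to tensor completion. For a fixed definable function with bounded gradient trajectories, Josz [11] proved that small steps reduce the least gradient norm at the rate $o(1/t)$. For factorization problems, sharp Łojasiewicz exponents [8] and local rates of alternating least squares [9] describe the behavior near solutions. We know of no earlier lower bound matching $\epsilon^{-2}$ for tensor completion with bounded factors.

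The closest construction is Nesterov's Chebyshev–Rosenbrock function, on which Jarre [10] proved that piecewise linear descent paths need exponentially many segments. From it we take the idea of winding a valley by a chain of local relations. We also use the log-linear structure of rank-one completion (see, e.g., [12]). Our treatment of the line search is motivated by the two-step zigzag of steepest descent on quadratics, described by Akaike [1].

**Contributions.** We consider third-order tensors, with fixed positive regularization and metric parameters.

We prove that RGD with exact line minimization attains the bound of [7] up to a constant factor, on instances with $O(\log(1/\epsilon))$ observed entries (Theorem 4.4). The iteration count is thus exponential in the dimension. The main difficulty is that line minimization may take long steps along the valley or jump between its turns. We exclude both by adding one row to a factor matrix. This row forces a zigzag that persists for exponentially many iterations.

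We then show that the same valley delays every method that decreases the objective by a fixed multiple of a power $\beta>1$ of the step length (Theorem 4.5). Finally, we give an upper bound showing that logarithmic size is necessary when its other parameters are subpolynomial in $1/\epsilon$ (Proposition 4.6).

These are worst-case results: neither the sampling sets nor the initial points are random.

**Organization.** Section 2 recalls the model and the algorithm. The instances are constructed in Section 3 and analyzed in Section 4. Section 5 concludes.

## 2. Preliminaries and problem statement

In this section, we fix the notation and recall the bound of [7].

Let $U=(U^{(1)},U^{(2)},U^{(3)})$ with $U^{(i)}\in\mathbb R^{m_i\times R}$. The tensor $[\![U]\!]$ is the sum of the outer products of corresponding columns. We write $\|\cdot\|$ for the Euclidean norm of vectors, tensors and such triples, and for the operator norm of linear maps. The Hadamard product is denoted by $\star$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

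Given a tensor $\mathcal T^\star$, an index set $\Omega$ with coordinate projection $\mathcal P_\Omega$, and $p=|\Omega|/(m_1m_2m_3)$, the objective is
$$
f(U)=\frac1{2p}\big\|\mathcal P_\Omega([\![U]\!]-\mathcal T^\star)\big\|^2+\frac\lambda2\|U\|^2,\qquad\lambda>0. \tag{2.1}
$$
For $\delta>0$, the metric of [7] is $\|X\|_U^2=\sum_i\operatorname{tr}(X^{(i)}H_iX^{(i)T})$, where
$$
H_1=(U^{(2)T}U^{(2)})\star(U^{(3)T}U^{(3)})+\delta I_R
$$
and $H_2,H_3$ are defined by permuting the modes. The blocks of $\operatorname{grad}f(U)$ are $\partial_{U^{(i)}}f\,H_i^{-1}$. RGD with line minimization is the iteration
$$
x_{t+1}=x_t-s_t\operatorname{grad}f(x_t),\qquad s_t\in\arg\min_{s>0}f(x_t-s\operatorname{grad}f(x_t)). \tag{2.2}
$$

**Problem statement.** Let $N_\epsilon$ be the first $t$ with $\|\operatorname{grad}f(x_t)\|_{x_t}\le\epsilon$, and let $\Delta=f(x_0)-\min f$. By [7, Lemma 4.2], there is $\bar C>0$ such that
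$$
f(x_t)-f(x_{t+1})\ge\bar C\,\|\operatorname{grad}f(x_t)\|_{x_t}^2\quad\text{for all }t. \tag{2.3}
$$
Summation gives
$$
N_\epsilon\le\frac{\Delta}{\bar C\epsilon^2}. \tag{2.4}
$$
We ask whether (2.4) can be attained with bounded data and bounded iterates, and how large the tensor must then be.

## 3. Construction of the instances

In this section, we define a model problem in complex variables and realize it in two ways as a real completion problem.

### 3.1. A model problem

The variables are
$$
z=(z_{-1},z_0,z_1,\dots,z_n)\in\mathbb R^2\times\mathbb C^n,\qquad y\in\mathbb R,
$$
with the real Euclidean inner product. We assign $z_k$ to the mode $i\in\{1,2,3\}$ with $i\equiv k\pmod 3$, and $y$ to mode 1.

For $1\le j\le n$, the triple $I_j=\{j-2,j-1,j\}$ meets each mode once. Let $d_k\in\{1,2,3\}$ be the number of triples containing $k$. The numbers $d_k$ in each mode sum to $n$. Put
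$$
w_j=(d_{j-2}d_{j-1}d_j)^{1/2},\qquad u_j=\bar z_{j-2}\bar z_{j-1}z_j/w_j .
$$
Given weights $\kappa_0,\dots,\kappa_n\in[2,100]$, define $E=\sum_{j=1}^nE_j$, where
$$
E_j(z)=\frac{\kappa_j}2|u_j-1|^2-\operatorname{Re}u_j+\frac12\sum_{k\in I_j}\frac{|z_k|^2}{d_k}-\frac12 .
$$
Completing the square gives
$$
E(z)=\sum_{j=1}^n\frac{\kappa_j}2\big|u_j-1-\kappa_j^{-1}\big|^2+\frac12\|z\|^2+\text{const}. \tag{3.1}
$$

Let $K$ be a positive integer, to be fixed in Proposition 4.3, and put $\Lambda=Kn$. For large $n$, choose a set $\mathcal Q$ of $\Lambda$ pairs $(k,k')$ of positive indices, with $k$ in mode 2 and $k'$ in mode 3. The model objective is
$$
F(z,y)=E(z)+\tfrac12q(z)y^2,\qquad q(z)=1+\kappa_0\sum_{(k,k')\in\mathcal Q}|z_k|^2|z_{k'}|^2. \tag{3.2}
$$

Let $\ell_i$ be the sum of the squared moduli of the variables in mode $i$, including $y$ when $i=1$. For $\delta'>0$, put $h_i=\delta'+\prod_{i'\ne i}\ell_{i'}$. Let $M$ be the operator that multiplies the mode-$i$ coordinates of $z$ by $h_1/h_i$. The model iteration is
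$$
(z^+,y^+)=(z,y)-s\,(MG,\nu),\qquad G=\nabla_zF,\quad\nu=\partial_yF=q(z)y, \tag{3.3}
$$
where $s>0$ minimizes $F$ along the ray.

### 3.2. Two realizations

**Lemma 3.1.** *Fix $\lambda,\delta>0$ and $K$. For large $n$ and each $R\in\{1,3\}$, there is an instance of (2.1) with $m_i\asymp n$, $|\Omega|\asymp n$, and all entries of $\mathcal T^\star$ at most $Cn^{-3/2}$ in modulus, that has the following properties. For suitable weights $\kappa_j$, a number $\mu\asymp n^{-1/2}$ and a real linear map $\Psi$,*
$$
\|\Psi(z,y)\|=\mu\|(z,y)\|,\qquad f\circ\Psi=\lambda\mu^2F+\mathrm{const},\qquad(\nabla f)\circ\Psi=\lambda\Psi\nabla F. \tag{3.4}
$$
*For a suitable $\delta'$, the map $\Psi$ carries (3.3) to (2.2). Whenever all $\ell_i\asymp n$, the point $x=\Psi(z,y)$ satisfies*
$$
\|\operatorname{grad}f(x)\|_x\asymp n^{-1/2}\|\nabla F(z,y)\|. \tag{3.5}
$$
*If $R=1$, then $\Psi$ is onto. If $R=3$, then $\mathcal T^\star$ has CP rank three.*

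*Proof.* In both cases we choose $\Omega$ first, with $p\asymp n^{-2}$, and then choose $\mu$.

*The case $R=1$.* The entries of $U^{(i)}$ are $\mu$ times the real coordinates of the variables in mode $i$. Three variables in different modes index a block of at most eight tensor entries. We observe the block of each $I_j$, and the block of $(y,z_k,z_{k'})$ for each $(k,k')\in\mathcal Q$. Set
$$
\mu^4=2\lambda p,\qquad\kappa_0=2,\qquad\kappa_j=2w_j^2 .
$$
On the block of $I_j$, let $\mathcal T^\star$ be the coefficient tensor of the real trilinear form
$$
\mu^3w_j(1+\kappa_j^{-1})\operatorname{Re}(\bar z_{j-2}\bar z_{j-1}z_j).
$$
All other entries of $\mathcal T^\star$ are zero.

The squared norm of an outer product is the product of the squared norms. Hence the squared residual on the block of $I_j$ equals $\mu^6w_j^2|u_j-1-\kappa_j^{-1}|^2$ plus a constant. On a block containing $y$, it equals $\mu^6y^2|z_k|^2|z_{k'}|^2$. Now (3.4) follows from (3.1) and (3.2), and
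$$
H_i=\delta+\mu^4\prod_{i'\ne i}\ell_{i'}.
$$

*The case $R=3$.* We use the classical expression of complex multiplication through cube roots of unity. With $\omega=e^{2\pi\mathrm i/3}$, the map
$$
\rho(\zeta)=\sqrt{2/3}\,\big(\operatorname{Re}\zeta,\operatorname{Re}(\omega\zeta),\operatorname{Re}(\omega^2\zeta)\big)
$$
is an isometry from $\mathbb C$ onto the plane $\mathbf 1^\perp\subset\mathbb R^3$. It satisfies
$$
\rho(\zeta)\star\rho(\zeta')=\tfrac1{\sqrt6}\rho(\overline{\zeta\zeta'})+\tfrac13\operatorname{Re}(\zeta\overline{\zeta'})\mathbf 1. \tag{3.6}
$$
We say that the pair of rows $\rho(\zeta),\rho(\mathrm i\zeta)$ *carries* $\zeta$. Under $\Psi$, a complex variable $z_k$ gives two pairs, carrying $\mu z_k/2$ and $\mu\bar z_k/2$. A real variable gives one pair, carrying $\mu/\sqrt2$ times its value. This pair also serves as its own conjugate.

We observe the $2\times2\times2$ blocks of $(\bar z_{j-2},\bar z_{j-1},z_j)$ for $1\le j\le n$ and of $(y,z_k,z_{k'})$ for $(k,k')\in\mathcal Q$, together with their conjugate blocks. Let $n_j$ be the number of real variables in $I_j$, and set
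$$
\mu^4=96\lambda p,\qquad\kappa_0=4,\qquad\kappa_j=2^{1+n_j}w_j^2\le72 .
$$
Starting from $z^\star_{-1}=z^\star_0=1$, define positive numbers $z_j^\star$ by $u_j(z^\star)=1+\kappa_j^{-1}$. This sequence has period three away from its ends, so it is bounded uniformly in $n$. Let $\mathcal T^\star=[\![\Psi(z^\star,0)]\!]$.

By (3.6), three pairs carrying $\zeta_1,\zeta_2,\zeta_3$ produce the entries
$$
\tfrac1{\sqrt6}\operatorname{Re}(\mathrm i^{l_1+l_2+l_3}\zeta_1\zeta_2\zeta_3),\qquad l_1,l_2,l_3\in\{0,1\}.
$$
A nonzero block of this form is equivalent to the tensor of complex multiplication, which has real rank three. Thus $\mathcal T^\star$ has rank three.

Let $e$ be the difference between $\zeta_1\zeta_2\zeta_3$ and its value at $(z^\star,0)$. The squared residual of the block is $\frac23|e|^2$. This gives the second identity in (3.4), and the first is immediate.

Apply (3.6) and sum over $l_2,l_3$. The multiples of $\mathbf 1$ cancel, and the contribution of the block to row $l_1$ of the first pair in $\nabla f$ is
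$$
\frac1{3p}\rho\big(\mathrm i^{l_1}e\,\overline{\zeta_2\zeta_3}\big).
$$
Thus the contribution is itself a pair carrying a complex number. The conjugate block contributes the conjugate number, and for a real variable the two contributions add to a real number. Hence $\nabla f$ lies in the range of $\Psi$, which gives the third identity in (3.4).

Finally, $U^{(i)T}U^{(i)}=\frac12\mu^2\ell_i\Pi$, where $\Pi$ is the projector onto $\mathbf 1^\perp$, and $\Pi\star\Pi=\frac13I+\frac19\mathbf 1\mathbf 1^T$. So $H_i$ acts on $\mathbf 1^\perp$ as the scalar
$$
\delta+\tfrac1{12}\mu^4\prod_{i'\ne i}\ell_{i'}.
$$

In both cases, these scalars are a common multiple of $h_1,h_2,h_3$ for a suitable $\delta'$. The search rays of (2.2) and (3.3) therefore correspond. The scalars are of order one when $\ell_i\asymp n$, which proves (3.5). ∎

## 4. Convergence analysis

In this section, we first describe the valley of $E$ and then control the line minimization inside it. The constants in Lemmas 4.1 and 4.2 are absolute. In particular, they do not depend on $n$, $K$, $\delta'$, the weights, or the parameter $\gamma$ introduced below. The threshold for "large $n$" may depend on $K$ and $\gamma$.

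### 4.1. The valley

Let $a_1=a_2=1$ and $a_j=a_{j-1}+a_{j-2}$ be the Fibonacci numbers, and put $\eta=1/a_n$. Then $\eta\ge2^{-n}$ and $\eta\sum_{j\le n}a_j\le3$. Define
$$
\xi_k=\log\frac{|z_k|}{\sqrt{d_k}},\qquad\psi_j=\arg u_j\in(-\pi,\pi],\qquad\chi=\eta\sum_{j=1}^na_{n-j+1}\psi_j .
$$
The function $\chi$ measures position along the valley. To describe the direction of the valley, let $(Jz)_k=\mathrm i\eta a_kz_k$ for $k\ge1$ and $(Jz)_k=0$ otherwise, and put $\tau=Jz/\|Jz\|$.

**Lemma 4.1.** *We have $\min E=0$. There is $\varrho>0$ such that, for large $n$, the following statements hold on $\mathcal V=\{E<\varrho^2\}$.*

*(i) We have $0.9\le|z_k|\le2$, $E\asymp\|\xi\|^2+\|\psi\|^2$ and $\|\nabla E\|\le C\sqrt E$. The second and third derivatives of $E$ are bounded by $C$ within distance $1/4$ of $\mathcal V$.*

*(ii) The map $\tau$ is $C$-Lipschitz, and*
$$
|\langle\nabla E,\tau\rangle|\le C\eta,\qquad\|\nabla^2E\,\tau\|\le C(\|\nabla E\|+\eta),\qquad\langle v,\nabla^2E\,v\rangle\ge c\|v\|^2\ \text{ for }v\perp\tau .
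$$

*(iii) We have $\|\nabla\chi\|\le2\eta$, $E\ge c\chi^2$ and $\|\nabla E\|\ge c\eta|\chi|$.*

*Proof.* (i) Fix $j$, and put $r_k=|z_k|/\sqrt{d_k}$ and $r=|u_j|^{1/3}$. Since
$$
\tfrac32r^2-r^3-\tfrac12=-\tfrac12(r-1)^2(2r+1)\ge-\tfrac12(r^3-1)^2\ge-\tfrac12|u_j-1|^2,
$$
we have
$$
E_j\ge\tfrac12|u_j-1|^2+\tfrac12\Big(\sum_{k\in I_j}r_k^2-3r^2\Big)\ge0
$$
by the arithmetic–geometric mean inequality. All $E_j$ vanish at $z_k=\sqrt{d_k}$. By compactness and the equality case, a small value of $E_j$ forces $u_j$ and the three numbers $r_k$ to be close to one.

As a function of $(\xi_k)_{k\in I_j}$ and $\psi_j$, the term $E_j$ has value and gradient zero at the origin. Its Hessian form there is
$$
(\kappa_j-1)\Big(\sum_{k\in I_j}\dot\xi_k\Big)^2+2\sum_{k\in I_j}\dot\xi_k^2+(\kappa_j+1)\dot\psi_j^2, \tag{4.1}
$$
which is uniformly positive definite. Each term involves three variables, and each variable occurs in at most three terms. Termwise Taylor estimates therefore sum with constants independent of $n$. This proves (i).

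(ii) Write a direction $v$ as $v_k=z_k(\dot\xi_k+\mathrm i\dot\theta_k)$, with $\dot\theta_{-1}=\dot\theta_0=0$. Then $\|v\|^2\asymp\|\dot\xi\|^2+\|\dot\theta\|^2$, and
$$
\dot\psi=L\dot\theta,\qquad L=I-S-S^2,
$$
where $S$ is the lower shift on $\mathbb R^n$.

We have $\|J\|\le1$ and $\|Jz\|\asymp1$, so $\tau$ is Lipschitz. Since $L(a_1,\dots,a_n)^T=(1,0,\dots,0)^T$, moving along $Jz$ changes only $\psi_1$. Thus
$$
\langle\nabla E,Jz\rangle=\eta(\kappa_1+1)\operatorname{Im}u_1 .
$$
This gives the first estimate. Differentiating the identity gives
$$
\nabla^2E\,Jz=-J^T\nabla E+\eta(\kappa_1+1)\nabla\operatorname{Im}u_1,
$$
and hence the second.

Let $\varphi$ be the golden ratio, so that $L=(I+S/\varphi)(I-\varphi S)$. If $\dot\theta_n=0$, then $\|S\dot\theta\|=\|\dot\theta\|$, and
$$
\|L\dot\theta\|\ge(1-1/\varphi)(\varphi-1)\|\dot\theta\| .
$$
By (4.1) and the chain rule,
$$
\langle v,\nabla^2E\,v\rangle\ge2\|\dot\xi\|^2+2\|L\dot\theta\|^2-C\varrho\|v\|^2 .
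$$
For small $\varrho$, the Hessian is therefore at least $c$ on the hyperplane $\dot\theta_n=0$.

Any $v\perp\tau$ can be written as $v'+a\tau$, with $v'$ in this hyperplane, $|a|\le C\|v\|$ and $\|v'\|\ge\|v\|$. Since $\|\nabla^2E\,\tau\|\le C(\varrho+\eta)$, the third estimate follows for small $\varrho$ and large $n$.

(iii) The lower triangular matrix $L^{-1}$ has entries $a_{k-j+1}$. Hence $\dot\chi=\eta\dot\theta_n$, which gives $\|\nabla\chi\|\le2\eta$. Also $|\chi|\le3\|\psi\|$, so $E\ge c\chi^2$ by (i).

The gradient of $E$ with respect to the phases is $L^T$ applied to the vector $\big((\kappa_j+1)|u_j|\sin\psi_j\big)_j$. As $\|L^{-1}\|\le3/\eta$, its norm is at least $c\eta\|\psi\|\ge c\eta|\chi|$. ∎

We record three consequences. Within distance $1/4$ of $\mathcal V$,
$$
q\asymp\Lambda,\qquad\|\nabla q\|+\|\nabla^2q\|\le C\Lambda. \tag{4.2}
$$
For $z\in\mathcal V$ and $|y|\le1$, we have $\|G-\nabla E\|\le C\Lambda y^2\le C|\nu|$, and therefore
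$$
\|\nabla F\|\ge c\|\nabla E\|\ge c\eta|\chi|. \tag{4.3}
$$
At these points, $\ell_i=n+O(\sqrt n)$ by (i). Since $|\partial\log h_i/\partial\ell_{i'}|\le1/\ell_{i'}$, any two such points satisfy
$$
\|M-I\|\le\frac C{\sqrt n},\qquad\|M^+-M\|\le\frac Cn\max_i|\ell_i^+-\ell_i|. \tag{4.4}
$$

### 4.2. Line minimization

Write $\|G\|_M^2=\langle G,MG\rangle$, and put
$$
v=MG,\qquad v^\perp=v-\langle v,\tau\rangle\tau,\qquad b=\|v^\perp\|,\qquad\alpha=\frac{|\nu|}{\|G\|_M}.
$$
A superscript $+$ denotes the value after one step of (3.3). The next lemma shows that the step is short when $\alpha$ is of order one, and that it replaces $\alpha$ by almost exactly $1/\alpha$.

**Lemma 4.2.** *Let $\gamma>0$ be sufficiently small and let $n$ be large. If $F(z,y)\le100\gamma^2$ and $\alpha\in[1/2,2]$, then $s\asymp1/\Lambda$, the segment from $z$ to $z^+$ lies in $\mathcal V$, and*
$$
c\|\nabla E\|\le\|v\|\le C(b+\eta), \tag{4.5}
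$$
$$
b^+\le(1-c/\Lambda)\,b+C\eta^2/\Lambda, \tag{4.6}
$$
$$
|\log(\alpha\alpha^+)|\le\frac C{\Lambda^2}\min\Big\{1,\frac{b+\eta^2}{\|v\|}\Big\}^2+\frac{C(b+\eta^2)}{\Lambda\sqrt n}. \tag{4.7}
$$

*Proof.* The hypotheses give $z,z^+\in\mathcal V$, $|y|\le C\gamma/\sqrt\Lambda$, and $|\nu|\asymp\|G\|\asymp\|v\|\le C\gamma$.

*The stepsize.* Let $g(s)=F(z-sv,y-s\nu)$ and $Y=y-s\nu$. Then
$$
g''(s)=\langle v,\nabla^2E\,v\rangle+q\nu^2+2Y\nu\langle\nabla q,v\rangle+\tfrac12Y^2\langle v,\nabla^2q\,v\rangle ,
$$
where $q$ and all derivatives are evaluated at $z-sv$. By (4.2), there is a small absolute constant $c_0$ such that $g''(s)\asymp\Lambda\nu^2$ for $0\le s\le c_0/|\nu|$.

For $s\ge c_0/|\nu|$, we have $|Y|\ge c_0/2$. Since $E\ge0$ and $q\ge1$ everywhere, it follows that $g(s)\ge c_0^2/8>g(0)$ when $\gamma$ is small.

The global minimizer on the ray thus lies in the interval where $g$ is strongly convex. As $-g'(0)=\|G\|_M^2+\nu^2\asymp\nu^2$, it satisfies $s\asymp1/\Lambda$. By convexity, $E\le F\le g(0)$ along the segment.

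*Proof of (4.5).* We now have $|y|,|y^+|\le C\|v\|/\Lambda$. Hence
$$
\|G-\nabla E(z)\|+\|G^+-\nabla E(z^+)\|\le C\|v\|^2/\Lambda. \tag{4.8}
$$
With (4.4), this gives $\|v-\nabla E\|\le\|v\|/2$ for large $n$. Thus $|\langle v,\tau\rangle|\le C\eta+\|v\|/2$ by Lemma 4.1(ii), and (4.5) follows. Since $b\le C\gamma$, we also obtain
$$
\|v\|(\|v\|+\eta)\le C(\gamma b+\eta^2). \tag{4.9}
$$

*The change of the metric.* The vector $\tau$ is orthogonal to the part of $z$ in each mode. Therefore $|\ell_i^+-\ell_i|\le C(\sqrt n\,b+\|v\|^2)/\Lambda$, and (4.4) gives
$$
\|M^+-M\|\le\frac{C\min\{\|v\|,\,b+\eta^2\}}{\Lambda\sqrt n}. \tag{4.10}
$$

*Proof of (4.6).* Taylor's formula and (4.8) give
$$
G^+=G-s\nabla^2E\,v+O(\|v\|^2/\Lambda).
$$
By Lemma 4.1(ii), (4.5) and (4.9), this implies
$$
G^+=G-s\nabla^2E\,v^\perp+O\big((\gamma b+\eta^2)/\Lambda\big).
$$
The two expansions show that
$$
\|G^+-G\|\le C\min\{\|v\|,\,b+\eta^2\}/\Lambda. \tag{4.11}
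$$
Multiply the second expansion by $M$, and use (4.4), (4.9) and (4.10). For $n^{-1/2}\le\gamma$, we get
$$
v^+=v-s\nabla^2E\,v^\perp+O\big((\gamma b+\eta^2)/\Lambda\big).
$$
The projectors onto $\tau(z)^\perp$ and $\tau(z^+)^\perp$ differ by at most $C\|v\|/\Lambda$. Using (4.9) once more,
$$
b^+\le\|v^\perp-s\nabla^2E\,v^\perp\|+C(\gamma b+\eta^2)/\Lambda .
$$
By Lemma 4.1, the first term is at most $(1-2cs+Cs^2)^{1/2}b$. This proves (4.6) for small $\gamma$ and large $n$.

*Proof of (4.7).* The optimality condition $g'(s)=0$ reads $\langle G^+,MG\rangle=-\nu^+\nu$. Let $\vartheta$ be the angle between $G$ and $G^+$ in the inner product defined by $M$. By (4.11), this angle is small, and $\sin\vartheta\le C\|G^+-G\|/\|v\|$. The optimality condition gives
$$
\alpha\alpha^+=\cos\vartheta\cdot\frac{\|G^+\|_M}{\|G^+\|_{M^+}} .
$$
Consequently $|\log(\alpha\alpha^+)|\le\sin^2\vartheta+C\|M^+-M\|$. Now apply (4.10) and (4.11). ∎

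The turning angle enters (4.7) only through its square. This allows us to sum the errors along an exponentially long valley.

Define an initial point by
$$
z_k^\gamma=\sqrt{d_k}\ \ (k\le0),\qquad z_k^\gamma=\sqrt{d_k}\,e^{\mathrm i\gamma a_k}\ \ (k\ge1),\qquad y^\gamma=\frac{\|\nabla E(z^\gamma)\|}{q(z^\gamma)} .
$$
Here $u_1=e^{\mathrm i\gamma}$ and all other $u_j$ equal one. Thus
$$
E(z^\gamma)=(\kappa_1+1)(1-\cos\gamma),\qquad\chi(z^\gamma)=\gamma,\qquad\|\nabla E(z^\gamma)\|\asymp\gamma. \tag{4.12}
$$

**Proposition 4.3.** *There are absolute constants $\gamma>0$ and $K$ with the following property. For large $n$, start (3.3) within distance $n^{-3/2}$ of $(z^\gamma,y^\gamma)$. Then the values of $\chi$ at the iterates satisfy*
$$
\chi_t\ge\gamma/2\qquad\text{for }0\le t\le N:=\lfloor\gamma^2\Lambda/\eta^2\rfloor .
$$
*Moreover, $F_0\le100\gamma^2$, and $F_t-F_{t+1}\ge c\|\nabla F_t\|^2/\Lambda$ for all $t$.*

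*Proof.* For fixed $\gamma$ and $K$, we have $y^\gamma\asymp\gamma/\Lambda$, while the radius $n^{-3/2}$ is $o(1/\Lambda)$. By (4.2), (4.4) and (4.12), the initial point satisfies
$$
F_0\le100\gamma^2,\qquad\chi_0=\gamma+o(1),\qquad\alpha_0=1+o(1).
$$
The values $F_t$ do not increase.

We prove by induction that $\alpha_t\in[1/2,2]$ and $\chi_t\ge\gamma/2$. Suppose that both hold for all $t<T$, where $T\le N$. By (4.6),
$$
b_t\le Ce^{-ct/\Lambda}+C\eta^2,\qquad\text{and hence}\qquad\sum_{t<T}\frac{b_t+\eta^2}{\Lambda}\le C. \tag{4.13}
$$
Lemma 4.1(iii) and (4.5) give
$$
|\chi_T-\chi_0|\le C\eta\sum_{t<T}\frac{b_t+\eta}\Lambda\le C\eta+C\gamma^2 .
$$
Fix $\gamma$ so small that the right-hand side is at most $\gamma/4$ for large $n$. Then $\chi_T\ge\gamma/2$.

Next, we sum (4.7). By (4.13), its second term contributes at most $C/\sqrt n$.

For its first term, note that $\eta\ge2^{-n}$ implies $b_t\le C\eta^2$ after $C\Lambda n$ iterations. These initial iterations contribute at most $Cn/\Lambda=C/K$. At each later iteration, $\|v_t\|\ge c\eta\gamma$ by (4.5) and Lemma 4.1(iii), so the term is at most $C\eta^2/(\gamma\Lambda)^2$. The later iterations therefore contribute at most $C/\Lambda$.

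It follows that
$$
|\log\alpha_T|\le|\log\alpha_0|+\sum_{t<T}|\log(\alpha_t\alpha_{t+1})|\le\frac CK+o(1).
$$
Fix $K$ so large that this is less than $\log2$ for large $n$. This completes the induction.

Finally, at every iterate, $\|\nabla F\|\le C\sqrt\Lambda$, and $\|\nabla^2F\|\le C\Lambda$ within distance $1/4$. By (4.4), a step of size $c/\Lambda$ in (3.3) decreases $F$ by at least $c\|\nabla F\|^2/\Lambda$. Line minimization decreases it at least as much. ∎

We can now state the main result.

**Theorem 4.4.** *Fix $\lambda,\delta>0$. For every sufficiently small $\epsilon>0$ and each $R\in\{1,3\}$, there is an instance of (2.1) with*
$$
m_1\asymp m_2\asymp m_3\asymp|\Omega|\asymp m:=\log(1/\epsilon),\qquad\max|\mathcal T^\star_{ijk}|\le Cm^{-3/2},
$$
*and an initial point from which RGD with line minimization satisfies $\|x_t\|\le C$ for all $t$ and*
$$
c\,\epsilon^{-2}\le N_\epsilon\le C\,\epsilon^{-2}.
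$$
*The constants depend only on $\lambda$ and $\delta$. In addition:*

*(i) For $R=1$, this holds for all initial points in a ball of radius $cm^{-2}$. We have $\Delta\asymp1/m$, and (2.3) holds with $\bar C=c/m$, so (2.4) is attained up to a constant factor. The gap $f(x_t)-\min f$ stays above $c/m$ for $c\epsilon^{-2}$ iterations.*

*(ii) For $R=3$, the observations are noiseless entries of a tensor of CP rank three.*

*Proof.* Take $\gamma$ and $K$ from Proposition 4.3, and use the instances of Lemma 3.1. Start at the image under $\Psi$ of any point allowed in Proposition 4.3. Since $\ell_i\asymp n$ and $\mu\asymp n^{-1/2}$, the iterates are bounded.

By (3.5), (4.3) and Proposition 4.3, there is a constant $c_1>0$ such that
$$
\|\operatorname{grad}f(x_t)\|_{x_t}\ge\epsilon_n:=\frac{c_1}{a_n\sqrt n}\qquad\text{for }t\le N,
$$
where $N\asymp na_n^2\asymp\epsilon_n^{-2}$. Choose the largest $n$ with $\epsilon_n>\epsilon$. Then $\epsilon_n\asymp\epsilon$ and $n\asymp\log(1/\epsilon)$, which proves the lower bound.

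By (3.4) and (3.5), the last assertion of Proposition 4.3 gives (2.3) with $\bar C=c/n$. The total decrease of $f$ is at most $\lambda\mu^2F_0\le C/n$. This proves the upper bound.

For $R=1$, the map $\Psi$ is onto. The initial points therefore fill a ball of radius $\mu n^{-3/2}\asymp n^{-2}$, and $f\circ\Psi-\min f=\lambda\mu^2F$. Lemma 4.1(iii) gives $F_t\ge c\gamma^2$ for $t\le N$, which proves (i). Assertion (ii) is part of Lemma 3.1. ∎

Columns that vanish in all three factors remain zero under (2.2) and do not affect the other columns. Padding the initial point with such columns extends the iteration count to every $R\ge1$, and its noiseless version to every $R\ge3$.

The two realizations have different strengths. In (i), the data are not of rank one, but the result holds on a ball. In (ii), the data are exact, but the initial points lie in an invariant subspace.

### 4.3. Other descent methods

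When the decrease of $f$ controls the step length, the analysis of the zigzag is unnecessary. For $\beta=2$, the hypothesis below is the sufficient decrease condition of [2].

**Theorem 4.5.** *Fix $\lambda,\delta,\sigma>0$ and $\beta>1$. For every sufficiently small $\epsilon$, there is an instance from Lemma 3.1 with $R=1$ and $n\asymp\log(1/\epsilon)$, and a point $x_0$ with $\|x_0\|\le C$ and $\Delta\asymp n^{-1-\beta/2}$, such that every sequence starting at $x_0$ and satisfying*
$$
f(x_t)-f(x_{t+1})\ge\sigma\|x_{t+1}-x_t\|^\beta \tag{4.14}
$$
*has $N_\epsilon\ge c\,\Delta\,\epsilon^{-\beta/(\beta-1)}$. The constants depend only on $\lambda,\delta,\sigma,\beta$.*

*Proof.* Take $\gamma=n^{-\beta/4}$ and $x_0=\Psi(z^\gamma,0)$. By (3.4) and (4.12), $\Delta\asymp\gamma^2/n$.

In the model variables, each step has length at most $\mu^{-1}(\Delta/\sigma)^{1/\beta}=O(n^{-1/\beta})$. Also $F\le C\gamma^2=o(1)$ at every iterate. By Lemma 4.1(i), the segments joining consecutive values of $z$ lie in $\mathcal V$ for large $n$.

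By (3.5) and (4.3), the Riemannian gradient has norm at least $\epsilon_n:=c_1\eta\gamma/\sqrt n$ while $\chi\ge\gamma/2$. Choose the largest $n$ with $\epsilon_n>\epsilon$, so that $\epsilon_n\asymp\epsilon$. If $N_\epsilon$ is finite, then $\chi$ has decreased by at least $\gamma/2$ at that iteration. Since $\|\nabla\chi\|\le2\eta$, Hölder's inequality and (4.14) give
$$
\frac{c\Delta}\epsilon\le\frac{\mu\gamma}{4\eta}\le\sum_{t<N_\epsilon}\|x_{t+1}-x_t\|\le N_\epsilon^{1-1/\beta}\Big(\frac\Delta\sigma\Big)^{1/\beta}.
$$
Solving for $N_\epsilon$ proves the theorem. ∎

A sweep of exact alternating least squares satisfies (4.14) with $\beta=2$ and $\sigma=\lambda/2$, because each block problem is $\lambda$-strongly convex. RGD satisfies (4.14) with $\beta=2$ if its stepsizes obey the Armijo condition and have a fixed upper bound. Both methods therefore need $c\,\epsilon^{-2}/\log^2(1/\epsilon)$ iterations in the worst case.

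The cubically regularized Newton method [14], with its regularization parameter bounded below, satisfies (4.14) with $\beta=3$. Its exponent $3/2$ is thus also attained on rank-one completion, up to logarithmic factors.

### 4.4. The size of the instances

We use two facts about the zero set of a real polynomial of degree $d\ge2$ in $k$ variables. It has at most $d(2d-1)^{k-1}$ connected components [13]. A component contained in a ball of radius $r$ has geodesic diameter at most $Cr\sqrt k\,d(4d-5)^{k-2}$ [6]. The covering of near-critical values in the next proof is the idea of Yomdin's quantitative Sard theorem [15, 16].

**Proposition 4.6.** *Let $D=R(m_1+m_2+m_3)$. Suppose that a sequence satisfies (2.3) and $\|x_t\|\le r$ for all $t$. Then, for $0<\epsilon\le1$ and an absolute constant $C$,*
$$
N_\epsilon\le\frac\Delta{\bar C}+\frac{C^D}\epsilon\Big(1+\frac{r\sqrt{r^4+\delta}}{\bar C}\Big).
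$$

*Proof.* For $g>0$, consider the set of $(x,a,b)\in\mathbb R^{D+2}$ such that
$$
\|x\|^2+a^2=r^2,\qquad r^2g^{-2}\|\nabla f(x)\|^2+b^2=r^2 .
$$
It is the zero set of one polynomial of degree at most 20, and it lies in a ball of radius $\sqrt2\,r$. It therefore has at most $C^D$ components, each of geodesic diameter at most $C^Dr$. Along a path in this set, $f$ changes by at most $g$ times the length. Hence the values of $f$ on $\{\|x\|\le r,\ \|\nabla f(x)\|\le g\}$ lie in at most $C^D$ intervals of length $C^Drg$.

On the ball $\|x\|\le r$ we have $H_i\preceq(r^4+\delta)I$, so $\|\nabla f\|\le\sqrt{r^4+\delta}\,\|\operatorname{grad}f\|_x$. By (2.3), the iterates whose Riemannian gradient norm lies in $(e,2e]$ have objective values at least $\bar Ce^2$ apart. Their number is therefore at most
$$
C^D\Big(1+\frac{2C^Dr\sqrt{r^4+\delta}}{\bar Ce}\Big).
$$
Sum over $e=2^j\epsilon<1$. At most $\Delta/\bar C$ further iterates have gradient norm above one. Enlarging $C$ gives the claim. ∎

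Suppose that $r$, $\delta$, $\Delta$ and $1/\bar C$ are at most $\epsilon^{-o(1)}$, as they are in Theorem 4.4. If $D=o(\log(1/\epsilon))$, then Proposition 4.6 gives $N_\epsilon\le\epsilon^{-1-o(1)}$. Attaining the exponent $2$ requires $D\ge c\log(1/\epsilon)$, so our instances have the least possible size up to a constant factor.

## 5. Conclusion

For third-order tensors and fixed $\lambda,\delta>0$, the iteration bound of [7] for RGD with exact line minimization is sharp up to a constant factor, already at rank one. The count $\Theta(\epsilon^{-2})$ also occurs for noiseless data of known rank three. The polynomial structure lowers the exponent to one for instances of fixed size, but this gain is lost at size of order $\log(1/\epsilon)$.

Our lower bounds do not cover the conjugate gradient variant of [7], its Barzilai–Borwein stepsizes, or its Armijo rule with an uncapped trial stepsize. They also leave open the complexity under random sampling and random initialization.
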